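# Private Over-the-Air Federated Learning Against Signal Decomposition Attacks: A √K Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—An adversary with enough antennas can separate the signals that over-the-air computation (AirComp) adds together. Suppose that she receives each of $K$ users separately, at $g$ times the server's signal-to-noise ratio (SNR), and also sees everything the server sees. We ask how accurately the users' updates can be summed under Rényi differential privacy against her. The users are honest and share no secrets. They may run any finite protocol with public feedback, and the adversary is passive but computationally unbounded. We show that the answer changes at $g$ of order $\sqrt K$. For $g\le\sqrt K/8$, the error of the central Gaussian mechanism can be approached arbitrarily closely. For $g\ge2\sqrt K$, the optimal error is larger by a factor of order $\min\{g,K\}$, and uncoded AirComp is asymptotically optimal when $g/\sqrt K\to\infty$. The lower bounds have this strength when the dimension is large relative to the privacy budget and the error is small relative to that of the trivial estimator. Secret-key agreement between users has a threshold in the same interval. The protocol below the threshold is a feasibility result, and we do not bound its length.**

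***Index Terms*—Rényi differential privacy, over-the-air computation, federated learning, secret-key agreement.**

TABLE I: NOTATION AND DEFINITIONS

| Notation | Definition |
|---|---|
| $K$, $d$ | Number of users, dimension of an update |
| $g$ | Adversary's per-user SNR divided by the server's |
| $\rho$ | Privacy budget |
| $\mathcal E_0=d/(2\rho)$ | Error of the central Gaussian mechanism |
| $\mathcal E^*$ | Optimal error over all private protocols |
| $(\mathbf C,\hat{\mathbf C})$ | Covariances of the users' values and of the adversary's estimates of them |

## I. INTRODUCTION

In federated learning (FL) with AirComp, users transmit simultaneously and the server receives a noisy sum of their updates. Since only the sum is revealed, a single noise vector protects all users. This gives the accuracy of central differential privacy (DP) without a trusted server [2], [3]. Local DP, in which every update is protected on its own, has $K$ times the mean squared error.

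### A. Motivation and Challenges

Feng *et al.* [1] point out that an adversary with at least $K$ antennas can undo the superposition by zero forcing. She then holds every user's signal, corrupted by her own amplified receiver noise. They optimize the power and artificial noise of an uncoded scheme, with a Rényi DP constraint for the server and a gradient-matching score for the adversary.

This leaves open how much of the privacy benefit of AirComp can survive the attack under *any* design. Two thresholds on the adversary's SNR advantage $g$ suggest themselves. At $g=1$, she hears each user as well as the server could. At $g=K$, she can reproduce the server's channel by adding up her separated signals. The critical order turns out to be $\sqrt K$.

The difficulty is feedback. An FL server broadcasts after every round, so users can adapt their signals to past receptions and reuse private randomness. A converse must cover all such strategies. A better protocol must create secrecy against a receiver who is far stronger than the server on every link.

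### B. Related Work

A multi-antenna server weakens the privacy of linear AirComp schemes [4]. Defenses against eavesdroppers include a jammer that the server hears better than the eavesdropper does [5], and correlated noise generated from securely shared randomness [6], [7]. Given pairwise keys, masks and distributed noise yield central accuracy [8], [9]. We assume neither a favorable link nor shared randomness.

Lower bounds for local and two-party DP exploit the product structure of transcripts [10], [11]. We recover this structure from the wireless channel and then use a fingerprinting argument in the style of [12].

Key agreement by public discussion originates in [13], [14]. We use local filtering and a comparison of error exponents as in [15]. Degrading the adversary's view until the parties become independent is the intrinsic-information method [16]. Keys over a multiple-access channel with feedback are studied in [17], for an eavesdropper who sees only the public discussion. Multipartite secret correlations can be activated by combining sources [18], and Gaussian examples of undistillable correlations appear in [19]. Our use of filtering with a Gaussian limit resembles Gaussification in entanglement distillation [20].

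To our knowledge, the iteration in Section III and the $\sqrt K$ threshold are new.

### C. Contribution

We consider honest users without shared secrets, a passive adversary, public server output, and no limit on the number of channel uses.

- For $g\le\sqrt K/8$, any two users can generate a secret key with the help of the others. The central error $\mathcal E_0$ can then be approached.
- For $g\ge2\sqrt{K-1}$, one receive beam decouples a chosen user from all others in every protocol, so no key can be generated. When $\rho\ll d$ and $\min\{K,1+g\}\mathcal E_0\ll K^2$, the error is at least $(\frac12-o(1))\min\{K,g\}\mathcal E_0$.
- In that regime, the optimal error is $(1+o(1))\min\{K,g\}\mathcal E_0$ if $g/\sqrt K\to\infty$. Uncoded transmission attains it.
- In the same regime, protocols that use fresh private randomness in each round have error at least $(1-o(1))\min\{K,\lfloor g\rfloor\}\mathcal E_0$ for every $g\ge1$. Reusing private randomness across feedback rounds can therefore reduce the error by a factor of order $\sqrt K$.

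Section II gives the model and Section III the protocol. Section IV states the main theorem and proves the converse. Section V evaluates the bounds, and Section VI concludes.

*Notation.* $\mathbf 1$ is the all-one vector, $\circ$ is the entrywise matrix product, and $a_+=\max\{a,0\}$. The subscript $-k$ refers to all users other than $k$. $D_\alpha$ is Rényi divergence, $D$ is relative entropy, and $\Phi$ is the standard normal distribution function. Logarithms are natural.

## II. SYSTEM MODEL

### A. Aggregation Model

There are $K\ge2$ users. User $k$ holds a clipped update $\boldsymbol x_k\in\mathbb R^d$ with $\|\boldsymbol x_k\|\le1$, and private randomness $R_k$. The $R_k$ are independent. After channel inversion and normalization, the server receives

$$Y_t=\sum_{k=1}^K X_{k,t}+Z_t,\qquad Z_t\sim\mathcal N(0,1),\qquad t=1,\dots,T. \tag{1}$$

Each $Y_t$ is broadcast. A *protocol* specifies a finite $T$, each $X_{k,t}$ as a measurable function of $(\boldsymbol x_k,R_k,Y^{t-1})$, and an estimator $\hat{\boldsymbol x}(Y^T)$. Its error is

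$$\mathcal E=\sup_{\boldsymbol x_1,\dots,\boldsymbol x_K}\mathbb E\Big\|\hat{\boldsymbol x}-\sum_k\boldsymbol x_k\Big\|^2 .$$

The trivial estimator $\hat{\boldsymbol x}=\mathbf 0$ has error $K^2$.

We impose no power constraint. A positive limit on average power would not change our results, since repeating a symbol $n$ times at $n^{-1/2}$ times its amplitude preserves the information at every receiver.

A protocol is *memoryless* if its channel uses form rounds, and a user's signal in each round depends only on its update, the outputs of earlier rounds, and fresh private randomness. This class includes all protocols without feedback, as well as the usual round-by-round perturbation of gradients.

### B. Privacy Threat Model

The adversary knows the protocol and observes $Y^T$ together with

$$W_{k,t}=X_{k,t}+N_{k,t},\qquad N_{k,t}\sim\mathcal N(0,1/g), \tag{2}$$

for all $k$ and $t$. Here $g>0$, and all channel noises are independent. She does not transmit or corrupt users.

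Giving her $Y^T$ covers collusion with the server. It also reflects the fact that consecutive global models reveal the received aggregate. Section IV-C relates (2) to general antenna arrays.

### C. Rényi DP

Two inputs are *neighbors* if one is obtained from the other by replacing one update with $\mathbf 0$. Let $P_{\boldsymbol x}$ be the law of the adversary's entire view.

*Definition 1:* A protocol is *private* if $D_\alpha(P_{\boldsymbol x}\|P_{\boldsymbol x'})\le\alpha\rho$ for all neighbors $\boldsymbol x,\boldsymbol x'$ and all $\alpha>1$.

This is $(\alpha,\alpha\rho)$-Rényi DP at every order [21], also called $\rho$-zero-concentrated DP [22]. By group privacy, it protects arbitrary replacement of an update with budget $4\rho$.

A trusted curator meets this requirement by adding $\mathcal N(\mathbf 0,\mathbf I/(2\rho))$ to the sum, with error $\mathcal E_0=d/(2\rho)$. We write $\mathcal E^*$ for the infimum of the error over private protocols, and $\mathcal E^*_{\rm ml}$ for the infimum over memoryless private protocols.

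*Definition 2:* Two users *can agree on keys* if, for every $\ell$ and $\delta>0$, some protocol that ignores the updates gives each of them an $\ell$-bit string with the following property. The joint law of the strings and the adversary's view is within total variation $\delta$ of a law in which the strings are equal, uniform, and independent of the view.

## III. PROPOSED PROTOCOL

### A. General Process

The users first generate pairwise keys. They then mask their noisy updates and aggregate them over the air.

Key generation rests on two effects. Given that $Y$ is near zero, independent Gaussian inputs become negatively correlated, so their *squares* become positively correlated. Further, users who hold positively correlated values can act as helpers and induce positive correlation among other users. This second effect passes through the helpers' sum, which the adversary measures poorly because her noises add up. Alternating the two effects reduces her information relative to the users' correlation.

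During key generation we allow finitely many noiseless public bits. One user can send such a bit through (1) at large amplitude while the others are silent. The probability of any decoding error is then arbitrarily small, and the adversary's observations are noisy functions of bits that are public anyway. The allowance therefore does not affect Definition 2.

### B. Sources and Reweighting

A *source* is a protocol that ignores the updates, has a public acceptance event of positive probability, and leaves each user with a bounded real value $f_k$. Let $V$ be the adversary's view. Conditioned on acceptance, the *profile* of the source is

$$\mathbf C=\operatorname{Cov}(\boldsymbol f),\qquad \hat{\mathbf C}=\operatorname{Cov}\big(\mathbb E[\boldsymbol f\mid V]\big).$$

Let $\mathcal P$ be the closure of the set of profiles. It is invariant under relabeling the users and rescaling their values. Users who are not mentioned hold the value zero.

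To *reweight* a law by $w>0$ means to multiply it by $w$ and normalize. The next lemma lets us treat any profile as Gaussian, filter it locally, and condition one channel use on $Y=0$.

*Lemma 1 (Reweighting):* Fix disjoint sets of *helpers* and *targets*, and a profile $(\mathbf C,\hat{\mathbf C})\in\mathcal P$ on the helpers. Let

$$\boldsymbol V\sim\mathcal N(\mathbf 0,\hat{\mathbf C}),\qquad \boldsymbol F=\boldsymbol V+\mathcal N(\mathbf 0,\mathbf C-\hat{\mathbf C}).$$

Let the targets hold independent real variables $s_k$, independent of $(\boldsymbol V,\boldsymbol F)$. Put $\boldsymbol X=(\boldsymbol F,\boldsymbol s)$ and $\boldsymbol W=\boldsymbol X+\mathcal N(\mathbf 0,\mathbf I/g)$. For $\mu\in\mathbb R$, define

$$w=\exp\Big(\tfrac\mu2\|\boldsymbol F\|^2-\tfrac12(\mathbf 1^T\boldsymbol X)^2\Big). \tag{3}$$

Suppose that the functions $\phi_k$ are continuous and $\mathbb E[w(1+\sum_k\phi_k(s_k)^2)]<\infty$. Then, under the law reweighted by $w$, the profile of the values $\phi_k(s_k)$ relative to the view $(\boldsymbol V,\boldsymbol W)$ belongs to $\mathcal P$.

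*Proof:* See Appendix A. ■

For $\gamma\in\mathbb R$ and $b\ge0$, the *$(\gamma,b)$-experiment* is defined as follows. Take independent $s_k$ on the targets, put $S=\sum_k s_k$, and reweight by $e^{\gamma S^2/2}$. An observer sees $\boldsymbol s+\mathcal N(\mathbf 0,\mathbf I/g)$ and, if $b>0$, also $S+\mathcal N(0,1/b)$. Her observation has precision matrix

$$\boldsymbol\Gamma=g\mathbf I+b\mathbf 1\mathbf 1^T. \tag{4}$$

We call $(\gamma,b)$ *available* to the targets if the profile of $(\phi_k(s_k))_k$ in this experiment belongs to $\mathcal P$, for all choices of the $s_k$ and continuous $\phi_k$ with $\mathbb E[e^{\gamma S^2/2}(1+\sum_k\phi_k(s_k)^2)]<\infty$.

Lemma 1 without helpers shows that $(-1,0)$ is available to every set of users.

### C. Relaying and Squaring

Call a profile on $m\ge2$ users *balanced* if both matrices are linear combinations of $\mathbf I$ and $\mathbf 1\mathbf 1^T$, and

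$$0<c_0<c_1,\qquad \hat c_1<c_1.$$

Here $c_1$ and $\hat c_1$ are the eigenvalues of $\mathbf C$ and $\hat{\mathbf C}$ on $\mathbf 1$, and $c_0$ is the eigenvalue of $\mathbf C$ on $\mathbf 1^\perp$. The *leakage ratio* of a balanced profile is

$$r=\frac{(c_1-\hat c_1)^{-1}-c_1^{-1}}{c_0^{-1}-c_1^{-1}}=\frac{\hat c_1\,c_0}{(c_1-\hat c_1)(c_1-c_0)}. \tag{5}$$

It compares the adversary's information about the sum with the strength of the users' correlation. It is unchanged by a common rescaling.

*Lemma 2 (Relaying):* Suppose that $\mathcal P$ contains a balanced profile on $m$ helpers with ratio $r$, and put $\nu=r+g/m$. For every $\gamma>0$, the pair $(\gamma,b)$ is available to any disjoint set of targets, where

$$b=\frac{\nu(1+\gamma)^2}{1+\nu(1+\gamma)}. \tag{6}$$

*Proof:* Rescale so that $c_0^{-1}-c_1^{-1}=m$. Apply Lemma 1 with $q=1/(1+\gamma)$ and $\mu=c_0^{-1}-mq$.

Let $M=\mathbf 1^T\boldsymbol F$, and let $\boldsymbol F_\perp$ be the projection of $\boldsymbol F$ onto $\mathbf 1^\perp$. Relative to Lebesgue measure for $\boldsymbol F$ and the original law of $\boldsymbol s$, the reweighted density is proportional to

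$$\exp\Big(-\tfrac{mq}2\|\boldsymbol F_\perp\|^2-\tfrac{q-1}2M^2-\tfrac12(M+S)^2\Big).$$

Completing the square gives

$$\exp\Big(-\tfrac{mq}2\|\boldsymbol F_\perp\|^2-\tfrac q2(M+S/q)^2+\tfrac\gamma2S^2\Big). \tag{7}$$

Thus $\boldsymbol s$ is reweighted by $e^{\gamma S^2/2}$, the integrability condition of Lemma 1 holds, and $M\mid\boldsymbol s\sim\mathcal N(-S/q,1/q)$.

Reweighting does not change the law of the view given $\boldsymbol X$. The components on $\mathbf 1^\perp$ of $\boldsymbol V$ and of the helpers' part of $\boldsymbol W$ are noisy functions of $\boldsymbol F_\perp$. By (7), they are independent of $(M,\boldsymbol s)$ and of the remaining observations.

Gaussian conditioning shows that $\mathbf 1^T\boldsymbol V$ is equivalent to an observation of $M$ with precision

$$\frac1m\Big(\frac1{c_1-\hat c_1}-\frac1{c_1}\Big)=r.$$

The sum of the helpers' $W_k$ adds precision $g/m$. Apart from the targets' own $W_k$, the adversary therefore sees the equivalent of $-S/q+\mathcal N(0,1/q+1/\nu)$. Its precision for $S$ is $\nu/(q(q+\nu))$, which equals (6). ■

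*Lemma 3 (Squaring):* Suppose that $(\gamma,b)$, with $\gamma\ne0$, is available to $m\ge2$ targets. Then $\mathcal P$ contains balanced profiles on them whose ratios converge to

$$\frac{g^2+2gb+mb^2}{m\gamma^2}. \tag{8}$$

*Proof:* Take $s_k\sim\mathcal N(0,\tau)$ and $\phi_k(s)=s^2$, with $\tau$ small. In the $(\gamma,b)$-experiment, $\boldsymbol s$ and its conditional mean $\hat{\boldsymbol s}$ are centered Gaussian vectors with covariances

$$\boldsymbol\Sigma=(\mathbf I/\tau-\gamma\mathbf 1\mathbf 1^T)^{-1}=\tau\mathbf I+\gamma\tau^2\mathbf 1\mathbf 1^T+O(\tau^3),$$

$$\hat{\boldsymbol\Sigma}=\boldsymbol\Sigma-(\boldsymbol\Sigma^{-1}+\boldsymbol\Gamma)^{-1}=\tau^2\boldsymbol\Gamma+O(\tau^3).$$

The conditional mean of $s_k^2$ is $\hat s_k^2$ plus a constant. Hence $\mathbf C=2\boldsymbol\Sigma\circ\boldsymbol\Sigma$ and $\hat{\mathbf C}=2\hat{\boldsymbol\Sigma}\circ\hat{\boldsymbol\Sigma}$. As $\tau\to0$,

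$$c_0\sim c_1\sim2\tau^2,\qquad c_1-c_0\sim2m\gamma^2\tau^4,\qquad \hat c_1\sim2\tau^4\big((g+b)^2+(m-1)b^2\big).$$

The profile is balanced for small $\tau$, and (5) converges to (8). ■

Starting from $(-1,0)$, squaring gives ratio $g^2/m$. Key extraction will need a ratio of order $1/g$, so a single pass suffices only for $g$ up to order $K^{1/3}$. To reach $\sqrt K$, two halves of the users take turns as helpers and targets.

*Lemma 4 (Iteration):* Let $2\le g\le\sqrt K/8$ and $m=\lfloor K/2\rfloor$. Then $\mathcal P$ contains a balanced profile on $m$ users with

$$r+\frac gm<\frac2{g+2}. \tag{9}$$

*Proof:* Put $\varepsilon=g^2/m$ and $u=g/m$. Since $K\ge256$, we have $\varepsilon\le(2m+1)/(64m)\le1/31$.

Let $\nu$ be the infimum of $r+u$ over balanced profiles on $m$ users. Lemma 3 applied to $(-1,0)$ gives $\nu\le\varepsilon+u$.

Next, apply Lemmas 2 and 3 on two disjoint sets of $m$ users, and let the helpers' value of $r+u$ tend to $\nu$. The denominator in (6) is at least one, and (8) increases with $b$. Therefore, for every $\gamma>0$,

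$$\nu\le u+\frac{\varepsilon+2u\bar b+\bar b^2}{\gamma^2},\qquad \bar b=\nu(1+\gamma)^2. \tag{10}$$

Suppose that $\nu\ge2/(g+2)$. Then $\nu\ge1/g$, so $u=\varepsilon/g\le\nu/31$. Together with $\nu\le\varepsilon+u$, this gives $\nu\le1/30$.

Choose $\gamma^2=1/(10\nu)\ge3$. Then $\bar b\le(1+1/\sqrt3)^2/10<1/4$, and (10) yields

$$\nu\le\nu\Big(\frac1{31}+\frac{10}{31}+\frac1{186}+\frac58\Big)<0.99\,\nu .$$

This is impossible, so $\nu<2/(g+2)$. ■

### D. Key Extraction

We use the one-way key agreement theorem [13], [14] in its strong form [23]. Suppose that two users and an adversary hold independent repetitions of $(\beta,U,V)$, where $\beta$ is a bit and $I(\beta;U)>I(\beta;V)$. Then public discussion gives the users a key of any prescribed length, within any prescribed total variation distance of ideal. The binning and hashing proof applies to arbitrary alphabets for $U$ and $V$.

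*Lemma 5:* Two users can agree on keys if $g<2$, or if a pair $(\gamma,b)$ with $g+2b<2\gamma$ is available to them.

*Proof:* Consider the second case, and label the users 1 and 2. Take $s_1,s_2$ uniform on $\{\pm\lambda\}$ and $\phi_k(s)=s/\lambda$. After reweighting, the signs disagree with probability $p=(1+e^{2\gamma\lambda^2})^{-1}$. Thus $C_{11}=C_{22}=1$ and

$$1-C_{12}^2\le4e^{-2\gamma\lambda^2}.$$

Tell the observer whether the signs agree. When they do, she faces two equally likely Gaussian hypotheses at normalized distance $2\lambda\sqrt{2g+4b}$. Her mean squared error for a sign is at least her minimum probability of error. Hence

$$1-\hat C_{11}\ge(1-p)\,\Phi\big(-\lambda\sqrt{2g+4b}\big)=e^{-(g+2b+o(1))\lambda^2}.$$

For large $\lambda$ we obtain

$$\hat C_{11}<C_{12}^2/C_{22}. \tag{11}$$

If $g<2$, use $(-1,0)$ and reverse the sign of $s_2$. This gives the same computation with $\gamma=1$ and $b=0$.

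Condition (11) is open, so an actual source satisfies it. Center $f_1$, and let user 1 draw $\beta\in\{\pm1\}$ with conditional mean $\eta f_1$, for small $\eta$. For $O=f_2$ or $O=V$, expanding the binary entropy gives

$$I(\beta;O)=\tfrac12\eta^2\operatorname{Var}\big(\mathbb E[f_1\mid O]\big)+O(\eta^4).$$

This variance is at least $C_{12}^2/C_{22}$ for $f_2$, and equals $\hat C_{11}$ for $V$. Thus $I(\beta;f_2)>I(\beta;V)$ for small $\eta$.

Sufficiently many independent runs contain any required number of accepted runs with probability arbitrarily close to one. The key agreement theorem completes the proof. ■

*Proposition 1:* If $g<2$ or $g\le\sqrt K/8$, every two users can agree on keys.

*Proof:* By Lemma 5, we may assume $g\ge2$. Choose $\lfloor K/2\rfloor$ helpers outside the pair, with the profile from Lemma 4. In Lemma 2, as $\gamma\to\infty$,

$$\gamma-b=\frac{1+\gamma}{1+\nu(1+\gamma)}-1\longrightarrow\frac1\nu-1>\frac g2 ,$$

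where the inequality is (9). Lemma 5 therefore applies. ■

### E. Over-the-Air Model Aggregation

The last step is standard masking with distributed noise [8], [9]. Fix $\rho'<\rho$ and a modulus $Q\ge2K$. Users $k$ and $k+1$ agree on a key $\boldsymbol z_k$ on a fine regular grid of $(\mathbb R/Q\mathbb Z)^d$. Put $\boldsymbol z_0=\boldsymbol z_K=\mathbf 0$. User $k$ forms

$$\boldsymbol m_k=\boldsymbol x_k+\mathcal N\Big(\mathbf 0,\frac{\mathbf I}{2\rho'K}\Big)+\boldsymbol z_k-\boldsymbol z_{k-1}\pmod Q \tag{12}$$

in $[0,Q)^d$ and transmits $c\,\boldsymbol m_k$. The server divides its reception by $c$ and reduces it modulo $Q$ to $[-Q/2,Q/2)^d$.

*Proposition 2:* If every two users can agree on keys, then $\mathcal E^*\le\mathcal E_0$.

*Proof:* See Appendix B. ■

## IV. ACCURACY AND PRIVACY ANALYSIS

### A. The Threshold Theorem

For $g\ge2\sqrt{K-1}$, let

$$h=\tfrac12\Big(g+\sqrt{g^2-4(K-1)}\Big),\qquad\text{so that}\qquad h+\frac{K-1}h=g. \tag{13}$$

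For an integer $1\le L\le K$, define

$$\omega(L)=\bigg(1-\sqrt{\frac{2\rho}d}-5\Big(\frac{L\mathcal E_0}{K^2}\Big)^{1/3}\bigg)_+^2. \tag{14}$$

This factor tends to one when $\rho/d\to0$ and $L\mathcal E_0/K^2\to0$.

**Theorem 1:** *In the model of Section II, the following hold for all $K\ge2$, $d\ge1$, and $\rho>0$.*

*(a) If $g\le\sqrt K/8$ or $g<2$, every two users can agree on keys, and*

$$\omega(1)\le\mathcal E^*/\mathcal E_0\le1 .$$

*(b) If $g\ge2\sqrt{K-1}$, no two users can agree on keys. With $L=\min\{K,\lfloor1+h\rfloor\}$,*

$$L\,\omega(L)\le\mathcal E^*/\mathcal E_0\le\min\{K,1+g\}.$$

*(c) If $g\ge1$, then with $L=\min\{K,\lfloor g\rfloor\}$,*

$$L\,\omega(L)\le\mathcal E^*_{\rm ml}/\mathcal E_0\le\min\{K,1+g\}.$$

*Uncoded transmission attains or approaches the upper bounds in (b) and (c).*

Equation (13) gives $h\ge g/2$ and $h\ge g-2(K-1)/g$. Thus, when $\omega(L)\to1$, the bounds in (b) are within a factor $2+o(1)$ of each other. They agree asymptotically if $g/\sqrt K\to\infty$. For $g\ge K$ we have $L=K$, which is the full cost of local DP.

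### B. Privacy Leakage Analysis

The converse uses a beam that combines with the server's own observation to isolate one user.

*Lemma 6 (Decoupling):* Let $g\ge2\sqrt{K-1}$ and fix a user $k$. The adversary can compute $A_t$ and $B_t$ such that $A_t+B_t=Y_t$ and

$$A_t=X_{k,t}+\mathcal N\Big(0,\frac1{1+h}\Big),\qquad B_t=\sum_{j\ne k}X_{j,t}+\mathcal N\Big(0,\frac h{1+h}\Big), \tag{15}$$

with all noises independent. For fixed updates, $R_k$ and $R_{-k}$ are independent given $(A^T,B^T)$. Moreover, the conditional law of $R_{-k}$ does not depend on $\boldsymbol x_k$.

*Proof:* Form the beam

$$U_t=\sqrt h\,W_{k,t}-\frac1{\sqrt h}\sum_{j\ne k}W_{j,t}.$$

By (13), its noise $N_t$ has variance one. Set $A_t=(Y_t+\sqrt h\,U_t)/(1+h)$ and $B_t=Y_t-A_t$. Their signal parts are those in (15), and their noises are

$$\frac{Z_t+\sqrt h\,N_t}{1+h}\qquad\text{and}\qquad\frac{hZ_t-\sqrt h\,N_t}{1+h}.$$

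These are jointly Gaussian and uncorrelated, with the stated variances.

Since $(A^T,B^T)$ determines all the feedback, its density given the users' randomness is a product of two factors. One involves only $(\boldsymbol x_k,R_k)$ and the observations. The other involves only $(\boldsymbol x_{-k},R_{-k})$ and the observations. Both remaining claims follow. ■

Write $\boldsymbol x^{(k)}$ for $\boldsymbol x$ with its $k$-th update replaced by zero. Call a protocol *$L$-local* if, for every set $\mathcal S$ of $L$ users, there is an observation $G$ with the following properties for all fixed updates outside $\mathcal S$:

1. $G$ determines $Y^T$.
2. Its density, relative to a fixed measure, has the form $\prod_{k\in\mathcal S}\Lambda_k(\boldsymbol x_k,G)$.
3. Its law satisfies $D(P^G_{\boldsymbol x}\|P^G_{\boldsymbol x^{(k)}})\le\rho$ for every $k\in\mathcal S$.

Privacy bounds the relative entropy of the adversary's view by $\rho$, on letting $\alpha\downarrow1$. Every private protocol is therefore 1-local, with $G=Y^T$.

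*Lemma 7:* A private protocol is $L$-local, for an integer $1\le L\le K$, in either of the following cases:

(i) $g\ge2\sqrt{K-1}$ and $L\le1+h$;

(ii) the protocol is memoryless and $L\le g$.

*Proof:* Write $Z_t=\sum_{j\in\mathcal S}Z_{j,t}$ with independent $Z_{j,t}\sim\mathcal N(0,1/L)$. Let $G$ consist of $(R_j)_{j\notin\mathcal S}$ and all $G_{j,t}=X_{j,t}+Z_{j,t}$ with $j\in\mathcal S$.

These determine $Y^T$ recursively. Property 2 holds with

$$\Lambda_j=\mathbb E_{R_j}\prod_t p_{1/L}\big(G_{j,t}-X_{j,t}(\boldsymbol x_j,R_j,Y^{t-1})\big),$$

where $p_v$ is the centered Gaussian density of variance $v$ and $G$ is held fixed. It remains to prove property 3 for each $k\in\mathcal S$.

In case (i), Lemma 6 shows that adjoining $R_{-k}$ to $(A^T,B^T)$ does not change the relative entropy between $\boldsymbol x$ and $\boldsymbol x^{(k)}$. It therefore remains at most $\rho$.

From $(A^T,B^T,R_{-k})$ and $\boldsymbol x_{-k}$, one can compute every $X_{j,t}$ with $j\ne k$, and hence the noise in $B_t$. By conditional sampling, split that noise into independent Gaussian pieces: $L-1$ of variance $1/L$, and one of variance $1/L-1/(1+h)\ge0$. Add the last piece to $A_t$, and add the others to the $X_{j,t}$ with $j\in\mathcal S\setminus\{k\}$. This generates $G$ without using $\boldsymbol x_k$. Data processing gives property 3.

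In case (ii), apply the chain rule over rounds. The relative entropy of $G$ is a sum of expected conditional relative entropies of user $k$'s signal in noise of variance $1/L$. The conditioning reduces to the earlier public outputs, because the private randomness is fresh.

The relative entropy of the adversary's view is at least the same sum with noise variance $1/g$, as one sees by keeping only $W_k$ in each round. The earlier public outputs have the same law in both sums. Since $1/L\ge1/g$, data processing again gives property 3. ■

*Lemma 8:* Every $L$-local protocol has error at least $L\,\omega(L)\,\mathcal E_0$.

*Proof:* See Appendix C. ■

*Proof of Theorem 1:* Lemmas 7 and 8 give the lower bounds. Propositions 1 and 2 give the rest of (a).

For the other upper bounds, first let user $k$ transmit $c\,\boldsymbol x_k$ with $c^2=2\rho/(1+g)$. Neighboring views have Rényi divergence at most $\alpha c^2(1+g)/2=\alpha\rho$. Dividing the reception by $c$ gives error $d/c^2=(1+g)\mathcal E_0$.

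Alternatively, let user $k$ transmit $c(\boldsymbol x_k+\mathcal N(\mathbf 0,\mathbf I/(2\rho)))$. This is private, and its error tends to $K\mathcal E_0$ as $c\to\infty$. Both schemes are memoryless.

Finally, suppose that users $k$ and $j$ generate one key bit as in Definition 2, with $g\ge2\sqrt{K-1}$. The adversary samples a copy of $R_{-k}$ given $(A^T,B^T)$ and computes user $j$'s bit from it. By Lemma 6, this matches user $k$'s bit as often as user $j$'s true bit does, which is with probability at least $1-\delta$. Secrecy limits that probability to $\frac12+\delta$. Hence $\delta\ge\frac14$. ■

### C. Discussion and Extension

*1) General Arrays:* Suppose that, after channel inversion, the adversary receives $\mathbf H\boldsymbol X_t$ in white noise of unit variance, where

$$g_-\mathbf I\preceq\mathbf H^H\mathbf H\preceq g_+\mathbf I.$$

Zero forcing followed by added noise produces (2) with $g=g_-$. Conversely, her observation can be simulated from (2) with $g=g_+$. Our lower bounds therefore hold with $g_-$, and our upper bounds hold with $g_+$. The users need to know only $g_+$. A complex channel use counts as two real ones.

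For example, let $\mathbf H$ have $N\ge2K$ rows and independent centered Gaussian entries of variance $\chi$. For large $K$, both $g_-$ and $g_+$ are of order $\chi N$ with high probability. If $\chi$ is of order one and $\omega(K)$ is bounded away from zero, no protocol improves on local DP by more than a constant factor.

*2) Learning:* For the local losses $\frac12\|\boldsymbol w-\boldsymbol x_k\|^2$, the excess global loss is $\|K\boldsymbol w-\sum_k\boldsymbol x_k\|^2/(2K^2)$. The minimax excess loss over private training procedures with any number of rounds is thus exactly $\mathcal E^*/(2K^2)$. For other losses, the protocol in (a) can aggregate the clipped gradients in each round, and the budgets add [22].

*3) Cost and Remaining Gap:* The key set-up repeatedly conditions on rare events. Our proof gives a finite protocol but no bound on its length, and we do not propose it for deployment. It does show that a converse of order $g$ below the threshold must restrict the resources or the protocol class. Whether polynomially many channel uses suffice is open.

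The transition is located only within a factor of 16 in $g$. For $K=2$, parts (a) and (b) place the key agreement threshold exactly at $g=2$.

## V. NUMERICAL EVALUATION

Table II evaluates the formulas in Theorem 1 for $K=10^6$. Entries are errors divided by $\mathcal E_0$, with the factor $\omega$ omitted from the lower bounds.

TABLE II: BOUNDS ON THE NORMALIZED ERROR

| $g$ | All protocols, lower | All protocols, upper | Memoryless, lower |
|---|---|---|---|
| 100 | 1 | 1 | 100 |
| 2,000 | 1,002 | 2,001 | 2,000 |
| 10,000 | 9,899 | 10,001 | 10,000 |
| $10^6$ | $10^6$ | $10^6$ | $10^6$ |

Against a 20 dB advantage, interaction can remove a hundredfold loss. Against 40 dB, the two bounds differ by about one percent, apart from $\omega$.

## VI. CONCLUSION

An adversary's ability to separate the users does not by itself remove the privacy benefit of AirComp. With honest users, public feedback, and enough channel uses, central accuracy survives an SNR advantage of $\sqrt K/8$. From $2\sqrt K$ onward, key agreement is impossible, and uncoded transmission is order-optimal in the high-dimensional regime of nontrivial accuracy. The exact threshold constant and the cost of operating below it remain open.

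## APPENDIX A: PROOF OF LEMMA 1

First suppose that $(\mathbf C,\hat{\mathbf C})$ is the profile of an actual source. For $j\ge1$, replace each factor $e^{\mu F_k^2/2}$ in (3) by $a_j(F_k)=\min\{e^{\mu F_k^2/2},j\}$, and truncate each $\phi_k$ to $[-j,j]$.

*Construction.* Run the source $n$ times independently. Helper $k$ computes

$$F_k=n^{-1/2}\sum_{i=1}^n\big(f_k^{(i)}-\mathbb Ef_k\big),$$

where the mean is conditional on acceptance. In one further channel use, the helpers send $F_k$, the targets send $s_k$, and all others send zero. Each helper announces "pass" with probability $a_j(F_k)/j$.

Accept if all $n$ runs accept, all helpers pass, and $|Y|\le\eta$. Target $k$ keeps $\phi_k(s_k)$. This defines a source.

*Gaussian limit.* Condition on acceptance of the $n$ runs. Let $\pi_n$ be the law of $\boldsymbol F$ given the adversary's views of them.

Given those views, the summands are independent and uniformly bounded. Their average conditional covariance tends almost surely to $\mathbf C-\hat{\mathbf C}$. By the Lindeberg theorem, the centered version of $\pi_n$ tends weakly to $\mathcal N(\mathbf 0,\mathbf C-\hat{\mathbf C})$ almost surely.

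The mean of $\pi_n$ tends in distribution to $\boldsymbol V$. Hence the random measure $\pi_n$ tends in distribution to $\pi_\infty=\mathcal N(\boldsymbol V,\mathbf C-\hat{\mathbf C})$.

*Continuity of the profile.* For a probability measure $\pi$, observations $(\boldsymbol o,y)$, and a function $\psi$ of $\boldsymbol s$, put

$$[\psi]=\iint\psi(\boldsymbol s)\prod_k a_j(F_k)\;p_{1/g}(\boldsymbol o-\boldsymbol X)\,p_1(y-\mathbf 1^T\boldsymbol X)\,\pi(d\boldsymbol F)\,P(d\boldsymbol s),$$

where $p_{1/g}$ denotes the product density. The adversary's conditional mean of $\boldsymbol\phi$ is $[\boldsymbol\phi]/[1]$, evaluated at $\pi_n$. Define

$$J(\pi,y)=\int\Big([1],\ [\boldsymbol\phi],\ [\boldsymbol\phi\boldsymbol\phi^T],\ \frac{[\boldsymbol\phi][\boldsymbol\phi]^T}{[1]}\Big)\,d\boldsymbol o .$$

Dividing $\mathbb E\int_{-\eta}^{\eta}J(\pi_n,y)\,dy$ by its first entry gives the moments that determine the profile.

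Each integrand in $J$ is jointly continuous in $(\pi,y)$, with the weak topology on $\pi$. It is bounded by a constant times

$$\iint p_{1/g}(\boldsymbol o-\boldsymbol X)\,\pi(d\boldsymbol F)\,P(d\boldsymbol s).$$

This bound is continuous in $\pi$ and integrates to one over $\boldsymbol o$. By generalized dominated convergence, $J$ is bounded and continuous.

Let $n\to\infty$, divide by $2\eta$, and let $\eta\to0$. The limit is $\mathbb EJ(\pi_\infty,0)$, whose first entry is positive. It gives exactly the truncated version of the asserted profile, which therefore lies in $\mathcal P$.

This limit is continuous in $(\mathbf C,\hat{\mathbf C})$. The conclusion thus extends to every profile in $\mathcal P$.

*Removing the truncation.* Let $w_j$ and $\boldsymbol\phi_j$ be the truncated functions, and put $O=(\boldsymbol V,\boldsymbol W)$. Before reweighting, Cauchy–Schwarz gives

$$\frac{\|\mathbb E[w_j\boldsymbol\phi_j\mid O]\|^2}{\mathbb E[w_j\mid O]}\le\mathbb E\big[w\|\boldsymbol\phi\|^2\mid O\big].$$

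The right side is integrable. The other three moments have integrands dominated by $w(1+\|\boldsymbol\phi\|^2)$. All four therefore converge as $j\to\infty$, and $\mathcal P$ is closed. ■

## APPENDIX B: PROOF OF PROPOSITION 2

The adversary's view is a post-processing of her set-up view and $(\boldsymbol m_1,\dots,\boldsymbol m_K)$. In this appendix, $P_{\boldsymbol x}$ denotes the joint law of these quantities.

Let $\tilde P_{\boldsymbol x}$ be the same law with ideal keys, which agree, are continuously uniform on the torus, and are independent of each other and of the set-up view. With ideal keys, the messages are uniform subject to their sum. They are therefore a post-processing of $\sum_k\boldsymbol x_k+\mathcal N(\mathbf 0,\mathbf I/(2\rho'))$. For neighbors, this gives

$$D_\alpha(\tilde P_{\boldsymbol x}\|\tilde P_{\boldsymbol x'})\le\alpha\rho'.$$

A continuous uniform key is a uniform grid key plus a small independent offset. Such offsets change the law of the Gaussian terms in (12) by little in total variation. Thus, for any $\delta>0$, a fine grid and Definition 2 make $P_{\boldsymbol x}$ and $\tilde P_{\boldsymbol x}$ $\delta$-close, uniformly in $\boldsymbol x$. We may also ensure that all keys agree with probability at least $1-\delta$.

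Given the keys, the messages have a wrapped Gaussian density, which is bounded above and below by positive constants. The set-up does not depend on $\boldsymbol x$. For both $P$ and $\tilde P$, likelihood ratios between inputs therefore lie in $[1/B,B]$, where $B$ depends only on $(Q,\rho',K,d)$.

For $\alpha\ge\alpha_0=\max\{2,(\log B)/\rho\}$, it follows that $D_\alpha\le\log B\le\alpha\rho$.

For $1<\alpha\le\alpha_0$, write

$$D_\alpha=\frac{\log\big(1+(\alpha-1)\int\Psi_\alpha(p,p')\big)}{\alpha-1},\qquad \Psi_\alpha(p,p')=\frac{p^\alpha (p')^{1-\alpha}-p}{\alpha-1}.$$

With $z=p/p'$, the partial derivatives of $\Psi_\alpha$ are $(\alpha z^{\alpha-1}-1)/(\alpha-1)$ and $-z^\alpha$. They are bounded on the convex cone $1/B\le z\le B$, uniformly over these $\alpha$. Also, $D_\alpha$ is a 1-Lipschitz function of $\int\Psi_\alpha\ge0$. Hence

$$D_\alpha(P_{\boldsymbol x}\|P_{\boldsymbol x'})\le\alpha\rho'+O(\delta)\le\alpha\rho$$

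for small $\delta$. The protocol is private.

When the keys agree, the estimate is the reduction modulo $Q$ of

$$\sum_k\boldsymbol x_k+\mathcal N\big(\mathbf 0,((2\rho')^{-1}+c^{-2})\mathbf I\big).$$

Its error tends to $d/(2\rho')$ as $Q,c\to\infty$, uniformly in $\boldsymbol x$. Key disagreement adds at most $\delta dQ^2$. Choose $\rho'$ close to $\rho$, then $Q$ and $c$ large, and finally $\delta$ small. ■

## APPENDIX C: PROOF OF LEMMA 8

Put

$$\kappa=\sqrt{2\rho/d},\qquad a=(L\mathcal E_0/K^2)^{1/6},\qquad y=\sqrt{\mathcal E/(L\mathcal E_0)}.$$

We must show that $y\ge1-\kappa-5a^2$. We may assume $a^2<1/5$ and $y\le1$.

*The prior.* Draw independent $\theta_1,\dots,\theta_d$ with density $a^{-1}\cos^2(\pi\theta/(2a))$ on $[-a,a]$. This density has Fisher information $\pi^2/a^2$. Given $\boldsymbol\theta$, draw independent signs $u_{k,i}$ with mean $\theta_i$. Set

$$\boldsymbol x_k=\frac{\boldsymbol u_k}{\sqrt d},\qquad v_{k,i}=\frac{u_{k,i}-\theta_i}{1-\theta_i^2},\qquad \boldsymbol e=\hat{\boldsymbol x}-\sum_k\boldsymbol x_k .$$

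The score for $\theta_i$ is $\sum_kv_{k,i}$. Integration by parts and Cauchy–Schwarz give

$$\sum_{k=1}^K\mathbb E\langle\boldsymbol v_k,\boldsymbol e\rangle=\sum_{i=1}^d\mathbb E\,\frac{\partial}{\partial\theta_i}\mathbb E[e_i\mid\boldsymbol\theta]\ge-\frac\pi a\sqrt{d\mathcal E}.$$

Let $\mathcal S$ consist of the $L$ users with the largest terms on the left. Put

$$\boldsymbol v=\sum_{k\in\mathcal S}\boldsymbol v_k,\qquad \boldsymbol\xi=\frac1{\sqrt d}\sum_{k\in\mathcal S}(\boldsymbol u_k-\boldsymbol\theta).$$

Then $\mathbb E\langle\boldsymbol v,\boldsymbol\xi\rangle=L\sqrt d$ and $\mathbb E\|\boldsymbol\xi\|^2\le L$. Since $\sqrt{\mathcal E}/K=a^3y$,

$$\mathbb E\langle\boldsymbol v,\boldsymbol\xi+\boldsymbol e\rangle\ge L\sqrt d\,(1-\pi a^2y). \tag{16}$$

*The privacy constraint.* Take the observation $G$ for $\mathcal S$, and let $\mathcal F=(\boldsymbol\theta,\boldsymbol x_{\mathcal S^c},G)$. For $k\in\mathcal S$, conditional independence of the signs and property 3 give

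$$\sum_iI(u_{k,i};G\mid\boldsymbol\theta,\boldsymbol x_{\mathcal S^c})\le I(\boldsymbol u_k;G\mid\boldsymbol\theta,\boldsymbol x_{-k})\le\mathbb E\,D(P^G_{\boldsymbol x}\|P^G_{\boldsymbol x^{(k)}})\le\rho .$$

By Pinsker's inequality, $\mathbb E\|\mathbb E[\boldsymbol u_k\mid\mathcal F]-\boldsymbol\theta\|^2\le2\rho$. Hence

$$\mathbb E\big\|\mathbb E[\boldsymbol v_k\mid\mathcal F]\big\|^2\le\frac{2\rho}{(1-a^2)^2}.$$

By property 2, the $\boldsymbol u_k$ with $k\in\mathcal S$ are independent given $\mathcal F$. For distinct $j,k\in\mathcal S$, it follows that

$$\mathbb E\big\langle\mathbb E[\boldsymbol v_j\mid\mathcal F],\mathbb E[\boldsymbol v_k\mid\mathcal F]\big\rangle=\mathbb E\langle\boldsymbol v_j,\boldsymbol v_k\rangle=0 .$$

By property 1, $\boldsymbol\xi+\boldsymbol e$ is a function of $\mathcal F$. Cauchy–Schwarz now gives

$$\mathbb E\langle\boldsymbol v,\boldsymbol\xi+\boldsymbol e\rangle\le\frac{\sqrt{2\rho L}}{1-a^2}\big(\sqrt L+\sqrt{\mathcal E}\big)=L\sqrt d\,\frac{\kappa+y}{1-a^2}. \tag{17}$$

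Combining (16) and (17), and using $y\le1$, we obtain

$$y\ge(1-a^2)(1-\pi a^2)-\kappa\ge1-5a^2-\kappa .\qquad ■$$
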